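# Is the Product of Knockoff Signs Optimal for Union Null Hypotheses? A Matching-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff statistics from $K$ independent experiments can be combined to select features that are signals in every experiment, with finite sample control of the false discovery rate (FDR). The Simultaneous knockoffs of Dai and Zheng retain only the product of the $K$ signs observed for a feature. We ask what this loses, compared with all rules that control the FDR whenever the null signs are fair coins. In models with conditionally independent features, we show that every such rule can be reproduced exactly from one scalar statistic per feature, obtained by least squares on the cube $\{\pm1\}^K$. The knockoff+ filter applied to this statistic controls the FDR even if the model is wrong. If the model is right, it matches the number of discoveries that any valid rule makes reliably, up to errors that depend on neither $K$ nor the dimension. The product is optimal when $K=2$, and for every $K$ when the signs are independent across experiments. Otherwise it can require an FDR level $2^{K-1}/K$ times larger, a sharp factor when no sign is biased downward. We also give a data-driven version that is asymptotically optimal.

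## 1 Introduction

Groups that study the same features often want to find the signals they share without exchanging individual records. Knockoffs allow this, because each group only has to report its test statistics. The number of discoveries then depends on how the reports are combined. This paper determines how well they can be combined.

Consider $K$ independent experiments on $p$ features. Let $\mathcal H^k\subseteq[p]$ contain the features that are independent of the outcome of experiment $k$ given the other features. The union null set is $\mathcal H=\cup_k\mathcal H^k$, and we require
$$\mathrm{FDR}=\mathbb E\left[\frac{|\widehat S\cap\mathcal H|}{|\widehat S|\vee1}\right]\le q,\qquad 0<q<1.$$
Experiment $k$ reports scores $Z_j^k$ and $\widetilde Z_j^k$ for feature $j$ and its knockoff. Let $\sigma_j^k$ be the sign of $Z^k_j-\widetilde Z_j^k$, with ties broken by fair coins. Write
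$$\sigma_j=(\sigma_j^1,\dots,\sigma_j^K)\in\Omega=\{\pm1\}^K,\qquad \chi(x)=\prod_{k=1}^Kx^k .$$
Dai and Zheng (2023) allow a large family of filter statistics, but each of them depends on $\sigma_j$ only through $\chi(\sigma_j)$. Can any rule with the same guarantee make use of the other $K-1$ bits?

### 1.1 Examples

**Two experiments.** The product treats $(-,-)$ like $(+,+)$, so a feature that loses to its knockoff twice can be selected. This looks wasteful, yet we show that the product is optimal.

**Many experiments.** A feature that is null everywhere has a positive product with probability $1/2$, and $K$ positive signs with probability only $2^{-K}$. Here the discarded bits matter.

**Signed statistics.** Suppose the signs record effect directions, and a signal acts one way in two experiments and the opposite way in a third. Signals then produce $(+,+,-)$ and $(-,-,+)$, whose products cancel.

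### 1.2 Prior work

**FDR control for simultaneous signals.** The multi-environment knockoff filter of Li et al. (2022) selects features with $K$ positive signs and counts all other patterns against them. The joint mirror procedure of Deng, He and Zhang (2024), stated for p-values, counts only patterns with exactly one negative sign. It is the closest method to ours, and our validity proof uses its observation that a null pattern can be mirrored in one coordinate. For composite nulls, Liu and Lin (2026) study non-identifiability and least conservative FDR estimation, with asymptotic FDR control. We know of no earlier characterization of what arbitrary rules can achieve from $K$ sets of knockoff statistics.

**Optimal knockoff statistics.** For one experiment, Spector and Fithian (2022) show that masked likelihood ratios asymptotically maximize the number of discoveries of the knockoff filter. Our statistic is equivalent to theirs when $K=1$. We also use local FDR thresholding (Sun and Cai, 2007) and learning from unmasked hypotheses (Lei and Fithian, 2018).

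**Matchings.** The decomposition in Lemma 1 is of a classical kind. It underlies the formula of Körner and Marton (1988) for the entropy of a bipartite graph. We use it to build a least favorable configuration, in the spirit of Huber and Strassen (1973).

### 1.3 Our contributions

1. We construct the *matching filter* and prove finite sample FDR control (Theorem 1).
2. We reduce every valid rule exactly to a single-experiment rule, and show that the matching filter attains the resulting limit on discoveries (Theorem 2).
3. We show that the statistic can be learned, with a guarantee for every array of test statistics (Theorem 3).
4. We characterize when the product is optimal, and bound the losses of the product and joint mirror rules (Theorem 4).

Section 2 presents the method and Section 3 the results. Section 4 gives numerical examples, and Section 5 discusses limitations. Proofs are in the Appendix.

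## 2 Methods

### 2.1 Knockoff signs and valid rules

Let $G$ collect the unordered pairs $\{Z_j^k,\widetilde Z_j^k\}$. For Fixed-X and Model-X knockoffs, swapping any set of null pairs preserves the law of the statistics (Barber and Candès, 2015; Candès et al., 2018). Hence, given $G$ and the non-null signs, the signs $\sigma_j^k$ with $j\in\mathcal H^k$ are independent fair coins. Below, $G$ may be any side information with this property.

**Definition 1.** (Valid rule) A *configuration* specifies $\mathcal H^1,\dots,\mathcal H^K$ and fixes the non-null signs; its null signs are independent fair coins. A *rule* is a possibly randomized map from $(g,\sigma_1,\dots,\sigma_p)$ to $\widehat S$. It is *valid at level $q$* if its FDR is at most $q$ for every value $g$ of $G$ and every configuration.

A rule that must work for every admissible choice of statistics has to meet this requirement at every $g$ without ties. To see this, take Gaussian linear models in which $[\mathbf X^k\ \widetilde{\mathbf X}^k]$ has orthonormal columns and the coefficients lie in $\{0,\pm\beta\}$. Prescribe two numbers for each $(j,k)$, and assign the larger to whichever of $\mathbf X_j^k,\widetilde{\mathbf X}_j^k$ has the larger inner product with $\mathbf Y^k$. Every configuration arises as $\beta\to\infty$.

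For $\mathbf W\in\mathbb R^p$, put $N^+(t)=\#\{j:W_j>t\}$ and $N^-(t)=\#\{j:W_j<-t\}$. The knockoff+ filter selects $\{j:W_j>\tau\}$, where
$$\tau=\min\left\{t\ge0:\frac{1+N^-(t)}{N^+(t)\vee1}\le q\right\}.\tag{1}$$
It selects nothing if no such $t$ exists.

### 2.2 Matching filter framework

#### 2.2.1 Preliminaries

Write $x\sim y$, and call $\{x,y\}$ an *edge*, if $x,y\in\Omega$ differ in exactly one coordinate.

**Definition 2.** (One swap dominated function (OSDF)) A function $w:\Omega\to\mathbb R$ is an OSDF if
$$w(x)+w(y)\le0\quad\text{whenever }x\sim y.\tag{2}$$

Equality on every edge forces $w$ to be a multiple of $\chi$. Given $G$, this is the form of each coordinate of the one swap flip sign functions of Dai and Zheng.

**Definition 3.** (Matching statistic) Let $P$ be a law on $\Omega$. On the support of $P$, let $w_P$ be the unique minimizer of
$$\sum_xP(x)\{1-w(x)\}^2$$
subject to (2) on the edges within the support. Off the support, put
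$$w_P(y)=-\max\big(\{0\}\cup\{w_P(x):x\sim y,\ P(x)>0\}\big).$$
The *worst-case local FDR* is
$$\ell_P(x)=\frac{1-w_P(x)_+}{1+w_P(x)_+},\qquad\text{where } z_+=\max(z,0).$$

By construction, $w_P$ is an OSDF. The substitution $v=\chi w$ turns the minimization into a weighted isotonic regression.

#### 2.2.2 Algorithm

- *Step 1: Statistics for the individual experiments.* Construct knockoffs and scores in each experiment, and record $G$ and $\sigma_1,\dots,\sigma_p$.
- *Step 2: Working laws.* In the *model version*, choose laws $P_j$ on $\Omega$ as functions of $G$. In the *pilot version*, group the features into bins using $G$, and place each feature in a pilot set independently with probability $\varepsilon$. Then let $P_j$ be the empirical law of the pilot sign vectors in the bin of $j$, or the uniform law if there are none.
- *Step 3: Filter statistics.* Set $W_j=0$ for pilot features, and otherwise set
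$$W_j=w_{P_j}(\sigma_j)+U_j\chi(\sigma_j).\tag{3}$$
The $U_j$ break ties. They are independent and uniform on $(0,u_0)$, where $2u_0$ is the smallest gap between distinct elements of $\{0,1\}\cup\{|w_{P_j}(x)|:j\in[p],x\in\Omega\}$.
- *Step 4: Selection.* Apply the filter (1).

## 3 Theoretical Results

The FDR guarantee does not require the working laws to be correct.

**Theorem 1.** *Both versions of the matching filter are valid at level $q$. The same holds with arbitrary OSDFs in place of the $w_{P_j}$, provided they depend only on $G$, the pilot set and its signs.*

To describe power, we consider all ways of counting mirror patterns.

**Definition 4.** (Counting pair) Functions $a,c:\Omega\to[0,1]$ form a *counting pair* if $c(y)\ge a(x)$ whenever $x\sim y$.

Here $a$ is the probability of selecting a pattern, and $c$ is the probability of counting it in $N^-$. For an OSDF $w$ and $t\ge0$, the functions $\mathbb 1\{w>t\}$ and $\mathbb 1\{w<-t\}$ form a counting pair. Averages of counting pairs are counting pairs. For $\sigma_j\sim P_j$, define
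$$Q^*(s)=\inf\left\{\frac{\sum_j\mathbb Ec_j(\sigma_j)}{\sum_j\mathbb Ea_j(\sigma_j)}:\ \sum_j\mathbb Ea_j(\sigma_j)\ge s\right\},$$
where the $(a_j,c_j)$ range over counting pairs. Two restrictions of this infimum describe the existing methods, with weights $h_j\in[0,1]$ and $z_j\in\{\pm1\}$ chosen optimally:

- $Q_{\rm SK}$ (Simultaneous knockoffs) uses $a_j=h_j\mathbb 1\{\chi=z_j\}$ and $c_j=h_j\mathbb 1\{\chi=-z_j\}$.
- $Q_{\rm JM}$ (joint mirror) uses $a_j=h_j\mathbb 1\{\text{no negative sign}\}$ and $c_j=h_j\mathbb 1\{\text{exactly one negative sign}\}$.

Our main result shows that $Q^*$ limits all valid rules, including those that use no filter statistic or threshold.

**Theorem 2.** *Condition on $G=g$, and suppose that $\sigma_1,\dots,\sigma_p$ are independent with laws $P_1,\dots,P_p$. Let $\mathbf W$ be given by (3) with these laws, and let $\widehat S$ come from any rule valid at level $q$. Let $0<s\le p/2$.*

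*(a) There is a rule for a single experiment, valid at level $q$, with side information $(g,|\mathbf W|)$ and signs $\operatorname{sign}(W_j)$, whose output has the same law as $\widehat S$.*

*(b) We have*
$$\mathbb E\left[\frac{\sum_{j\in\widehat S}\ell_{P_j}(\sigma_j)}{|\widehat S|\vee1}\right]\le q.$$

*(c) If $\mathbb P\{|\widehat S|\ge s\}\ge1-\delta$, then $Q^*(s)\le q+\delta$.*

*(d) Let $0<\varepsilon<1$. At any level of at least $\{Q^*(s)+\varepsilon+1/s\}/(1-\varepsilon)$, the model version selects at least $(1-\varepsilon)s$ features with probability at least $1-2e^{-\varepsilon^2s/3}$.*

The proof rests on the following representation. Any sign law can be generated by drawing an edge and then choosing one of its ends with a biased coin, whose bias is $w_P$.

**Lemma 1.** *Let $w=w_P$. Then $|w|\le1$, and $w>-1$ on the support of $P$. There is a probability distribution $\rho$ on the edges with $w(x)+w(y)=0$ such that*
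$$P(x)=\frac{1+w(x)}2\sum_{e\ni x}\rho(e)\qquad\text{for all }x\in\Omega.\tag{4}$$
*Conversely, an OSDF with values in $[-1,1]$ that admits such a $\rho$ equals $w_P$ on the support of $P$.*

The laws $P_j$ are rarely known. The next result assumes no model at all. It compares the pilot version with the best counting pairs chosen in hindsight, which include those of all three existing methods with weights constant on bins.

**Theorem 3.** *Fix the statistics and the bins. Let $B(j)$ be the bin of $j$, and let $C$ be the number of distinct values of $(B(j),\sigma_j)$. Let $0<s\le p/2$. Suppose there are counting pairs, one for each bin, such that*
$$\sum_ja_{B(j)}(\sigma_j)\ge s,\qquad \sum_jc_{B(j)}(\sigma_j)\le(q-13\varepsilon)\sum_ja_{B(j)}(\sigma_j).$$
*Then the pilot version at level $q$ selects at least $(1-6\varepsilon)s$ features with probability at least $1-C/(\varepsilon^3s)$.*

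**Corollary 1.** *Let $(M_j,\sigma_j)$ be i.i.d. from a fixed law on $\mathbb R^d\times\Omega$, with $G=(M_1,\dots,M_p)$. Form bins from nested finite partitions of $\mathbb R^d$ that generate the Borel sets. Suppose they have $B_p$ cells, with $\varepsilon_p\to0$ and $B_p/(\varepsilon_p^3p)\to0$. Let $0<r\le1/2$.*

*If some rules valid at a level $q_0<q$ select at least $rp$ features with probability tending to one, then the pilot version at level $q$ selects at least $(r-o_{\mathbb P}(1))p$ features.*

We can now say when the product loses information. Call $P$ *favorable* if it is a mixture of product laws in which every sign has nonnegative mean.

**Theorem 4.** *Let $0<s\le p/2$ and $\kappa=2^{K-1}/K$.*

*(a) We have $w_P=(\mathbb E_P\chi)\chi$ on the support of $P$ if and only if either $\chi$ is almost surely constant, or the laws $P(\cdot\mid\chi=1)$ and $P(\cdot\mid\chi=-1)$ can be coupled to differ in exactly one coordinate. This holds for every $P$ when $K\le2$, and for every product law. If it holds for all $P_j$, then $Q_{\rm SK}(s)=Q^*(s)$.*

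*(b) If all $P_j$ are favorable and $Q=Q^*(s)<1$, then*
$$Q_{\rm JM}((1-Q)s)\le\frac Q{1-Q},\qquad Q_{\rm SK}((1-Q)s)\le\frac{\kappa Q}{1-Q+\kappa Q}.$$

*(c) The constant $\kappa$ in (b) cannot be lowered.*

In the cases covered by (a), Theorem 2(a) says that every valid rule can be reproduced from $G$ and the products alone. For a product law with means $b_k$, we get $w_P(x)=\prod_kb_kx^k$. This is the product of differences used by Dai and Zheng, with $Z_j^k$ equal to the conditional probability of the observed sign and $\widetilde Z_j^k=1-Z_j^k$.

## 4 Numerical examples

In each example all features share one law $P$, and $0<s\le p/2$. The values come from exact calculation.

**Independent sign errors.** Let each sign be negative independently with probability $\eta<1/2$. By Theorem 4(a),
$$Q^*=Q_{\rm SK}=\min_x\ell_P(x)=\frac{1-(1-2\eta)^K}{1+(1-2\eta)^K}.$$
For $\eta=0.02$ and $K=10$ this is $0.201$. By Theorem 2(b), every rule valid at level $0.1$ then selects nothing with probability above $1/2$, even if all features are mutual signals. Here the loss of power with $K$ is unavoidable.

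**Features that are signals everywhere or nowhere.** With probability $1-\theta\ge1/2$, let a feature be a mutual signal with all signs positive. Otherwise let it be null everywhere. Then
$$Q_{\rm SK}=\frac\theta{2-\theta},\qquad Q_{\rm JM}=\frac{K\theta}{2^K(1-\theta)+\theta},\qquad \frac{Q_{\rm JM}}{1+Q_{\rm JM}}\le Q^*\le Q_{\rm JM},\tag{5}$$
where the lower bound follows from Theorem 4(b). For $\theta=0.2$ and $K=10$, we have $Q_{\rm SK}=0.111$ and $Q^*<0.0025$.

The actual share of nulls among the all-positive features is $Q_{\rm JM}/K$. By (5), no valid rule can remove this overcounting by a factor $K$ as $\theta\to0$.

**Neither existing rule is optimal.** Let $K=4$. Give relative weight $201$ to $({+}{+}{+}{+})$, weight $20$ to each of $({-}{+}{+}{+})$, $({+}{-}{+}{+})$ and $({-}{-}{+}{+})$, and weight $1$ to every other pattern. This law is favorable. Selecting $({+}{+}{+}{+})$ and $({-}{-}{+}{+})$ and counting their neighbors gives
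$$Q^*\le\tfrac{44}{221}<0.2<Q_{\rm SK}=\tfrac{46}{227}<Q_{\rm JM}=\tfrac{42}{201}.$$

Without favorability the gap can be total. If $P$ is uniform on $({+}{+}{-})$ and $({-}{-}{+})$, then $Q^*=0$, while $Q_{\rm SK}=1$ and no feature has all signs positive.

## 5 Discussion

The product of signs is the right summary for two experiments. With more experiments it can be exponentially inefficient. Under favorable laws the joint mirror rule recovers most of this loss, so the further gain from the matching filter is modest there.

We measure power by the number of discoveries. An optimal rule may select patterns with negative signs because they share their mirrors with better patterns. These selections can be individually unconvincing, like the rejections of the non-monotone tests discussed by Perlman and Wu (1999).

The comparison with all valid rules assumes conditionally independent features, although Theorems 1 and 3 do not. It concerns rules that rely only on the fairness of null signs. Access to raw data, or assumptions on non-null signs, may allow more discoveries.

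## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Dai, R. and Zheng, C. (2023). False discovery rate-controlled multiple testing for union null hypotheses: a knockoff-based approach. *Biometrics* 79. arXiv:2106.12719.

Deng, L., He, K. and Zhang, X. (2024). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. *Biometrics* 80. arXiv:2304.10866.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1.

Körner, J. and Marton, K. (1988). Graphs that split entropies. *SIAM J. Discrete Math.* 1.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80.

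Li, S., Sesia, M., Romano, Y., Candès, E. and Sabatti, C. (2022). Searching for robust associations with a multi-environment knockoff filter. *Biometrika* 109.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Perlman, M. D. and Wu, L. (1999). The Emperor's new tests. *Statist. Sci.* 14.

Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We adapt the martingale argument of Barber and Candès (2015). Adding $U_j\chi$ to an OSDF gives an OSDF. Condition on $G$, the pilot set, its signs and all $U_j$. For each remaining $j\in\mathcal H$, leave one null sign random, and condition on every other sign.

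Each such $W_j$ now takes two values, with nonpositive sum, according to an independent fair coin. Condition also on the coins for which neither value is positive, and let $J$ index the others. For $j\in J$, we have $W_j=u_j>0$ on heads and $W_j\le-u_j$ on tails. Every false discovery lies in $J$.

Let $V^+(t)$ and $V^-(t)$ count heads and tails among the $j\in J$ with $u_j>t$. Let $t$ run upward through $0$ and the finitely many possible values of the $|W_j|$. Let $\mathcal F_t$ be generated by $V^+(t)$ and the coins with $u_j\le t$. This is a filtration.

The differences $N^\pm(t)-V^\pm(t)$ are nonnegative and depend only on coins with $u_j\le t$. Thus $\tau$ is a stopping time, if we set it to the last value of $t$ when nothing is selected. The false discovery proportion is at most
$$q\,\frac{V^+(\tau)}{1+V^-(\tau)}.$$

Given $\mathcal F_t$, the unrevealed coins are exchangeable. Suppose they contain $v$ heads and $m$ tails, and remove one. The expected new value of $V^+/(1+V^-)$ is $v-1$ if $m=0$, and otherwise it is
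$$\frac v{v+m}\cdot\frac{v-1}{1+m}+\frac m{v+m}\cdot\frac vm=\frac v{1+m}.$$
The ratio is therefore a supermartingale. Its initial mean is $1-2^{-|J|}$, and optional stopping completes the proof. ∎

### A.2 Lemmas related to Theorem 2

*Proof of Lemma 1.* The problem is convex with linear constraints. So $w$ is optimal exactly when it is feasible and there are $\gamma_e\ge0$ on the edges within the support, vanishing unless $w(x)+w(y)=0$, with
$$P(x)\{1-w(x)\}=\sum_{e\ni x}\gamma_e .\tag{6}$$
Hence $w\le1$ on the support. If $\gamma_e>0$, both ends of $e$ have $w<1$, and so both have $|w|<1$. Every support point with $w<1$ lies on such an edge. Thus $w>-1$ on the support, and $|w|\le 1$ everywhere. The neighbors of a point with $w=1$ must lie off the support, and they have $w=-1$.

For $\gamma_e>0$, put $\rho(e)=2\gamma_e/\{1-w(x)^2\}$, where $x$ is either end of $e$. For each $x$ with $w(x)=1$, give mass $P(x)$ to one edge at $x$. Then (4) holds on the support, by (6) when $w(x)<1$ and by construction when $w(x)=1$. A point off the support either meets no edge of positive mass or has $w=-1$, so (4) holds there too. Summing (4) shows that $\rho$ has total mass one.

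Conversely, given (4), put $\gamma_e=\rho(e)\{1-w(x)^2\}/2$. These multipliers vanish unless both ends lie in the support, and they satisfy (6). ∎

For an edge with $\rho(e)>0$, let $b_e$ be the common value of $|w|$ at its ends. Its *positive end* is the one with $w>0$, or the one with $\chi=1$ if $b_e=0$. By (4), we can generate $\sigma\sim P$ by drawing $e\sim\rho$ and taking its positive end with probability $(1+b_e)/2$. The statistic (3) takes opposite values at the two ends, and is positive at the positive end.

**Lemma 2.** *Take finitely many laws $P_i$ with weights $n_i\ge0$, and write $\langle f\rangle=\sum_in_i\mathbb E_{P_i}f_i$ and $\ell_i=\ell_{P_i}$. Let $0<s\le\frac12\sum_in_i$. There are $t\ge0$ and $\lambda\in[0,1]$ such that the counting pairs*
$$a_i^*(x)=\mathbb P\{W_i>t\mid\sigma_i=x\},\qquad c_i^*(x)=\mathbb P\{W_i<-t\mid\sigma_i=x\},$$
*with probabilities taken over $U_i$ in (3), satisfy*
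$$\langle a^*\rangle=s,\qquad\langle c^*\rangle=\langle a^*\ell\rangle=\lambda s-\langle(\lambda-\ell)_+\rangle.\tag{7}$$
*Moreover, all counting pairs with $\langle a\rangle\ge s$ have $\langle c\rangle\ge\langle c^*\rangle$.*

*Proof.* Fix one law, and an edge with positive end $x$ and other end $y$. Its contributions to $\mathbb E[a\ell]$ and $\mathbb Ec$ are, respectively,
$$\rho(e)\frac{1-b_e}2\{a(x)+a(y)\}\quad\text{and}\quad\rho(e)\left\{\frac{1+b_e}2c(x)+\frac{1-b_e}2c(y)\right\}.\tag{8}$$
For a counting pair, the first is at most the second. They are equal when $a(x)=c(y)$ and $a(y)=c(x)=0$, which holds for $(a^*,c^*)$.

As a function of $t$, $\langle a^*\rangle$ is continuous. It is at least $\frac12\sum_in_i$ at $t=0$ and is eventually zero, so it takes the value $s$.

The perturbation in (3) preserves the order of distinct values of $w$. Hence there is $w_0\in[0,1]$ with $a^*=1$ where $w>w_0$ and $a^*=0$ where $w<w_0$. For $\lambda=(1-w_0)/(1+w_0)$, we obtain $a^*(\ell-\lambda)=-(\lambda-\ell)_+$, which gives (7). Finally, every family of counting pairs satisfies
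$$\langle c\rangle\ge\langle a\ell\rangle\ge\lambda\langle a\rangle-\langle(\lambda-\ell)_+\rangle.\qquad∎$$

Counting pairs can be scaled down so that $\langle a\rangle=s$. With unit weights, Lemma 2 therefore gives
$$Q^*(s)=\langle c^*\rangle/s\le1.\tag{9}$$

### A.3 Proof of Theorem 2

(a) Generate each $\sigma_j$ from an edge $e_j\sim\rho_j$. The pair $(e_j,U_j)$ determines $|W_j|$, which in turn determines $b_{e_j}$. Given $(e_j,U_j)$, the sign of $W_j$ is positive with probability $(1+b_{e_j})/2$. So $e_j$ and this sign are independent given $|W_j|$.

The new rule draws edges $e_j'$ independently from the laws of $e_j$ given $|W_j|$, using a fixed edge where that law is undefined. It lets $\sigma_j'$ be the positive end of $e'_j$ if $W_j>0$, and the other end otherwise. It then applies the original rule to $(g,\sigma')$. Under the model, $\sigma'$ has the law of $\sigma$.

For validity, take any single-experiment configuration with null set $\mathcal H$, and condition on the edges $e_j'$. For $j\notin\mathcal H$, the vector $\sigma_j'$ is fixed. For $j\in\mathcal H$, one coordinate is an independent fair coin and the others are fixed. This is a $K$-experiment configuration with union null set $\mathcal H$, so the FDR is at most $q$.

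(b) Construct a random configuration, independently over $j$. Draw $e_j\sim\rho_j$.

- With probability $b_{e_j}$, make $j$ non-null everywhere and fix $\sigma_j$ at the positive end.
- Otherwise, make $j$ null in the one experiment where the ends differ, and fix its other signs at their common values.

After averaging over configurations, the $\sigma_j$ are independent with laws $P_j$. By (4),
$$\mathbb P\{j\in\mathcal H,\ \sigma_j=x\}=\frac{1-|w_{P_j}(x)|}2\sum_{e\ni x}\rho_j(e)=P_j(x)\ell_{P_j}(x).$$
Thus $\mathbb P\{j\in\mathcal H\mid\sigma_1,\dots,\sigma_p\}=\ell_{P_j}(\sigma_j)$. The expectation in (b) is therefore the FDR averaged over configurations, which is at most $q$.

(c) Take $\lambda$ from Lemma 2, and let $D=\sum_j\{\lambda-\ell_{P_j}(\sigma_j)\}_+$. When $|\widehat S|\ge s$, the average of $\ell$ over $\widehat S$ is at least $\lambda-D/s$. By (b), (7) and (9),
$$q\ge\lambda(1-\delta)-\mathbb ED/s=Q^*(s)-\lambda\delta\ge Q^*(s)-\delta.$$

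(d) At the threshold of Lemma 2, each of $N^+(t)$ and $N^-(t)$ is a sum of independent Bernoulli variables. Their means are $s$ and $sQ^*(s)\le s$. By Chernoff bounds, each of the events
$$N^+(t)<(1-\varepsilon)s,\qquad N^-(t)>\{Q^*(s)+\varepsilon\}s$$
has probability at most $e^{-\varepsilon^2s/3}$. Outside these events, $t$ satisfies the inequality in (1), so $\tau\le t$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $q_0=q-13\varepsilon$. The hypothesis implies $q_0\ge0$, so $\varepsilon<1/13$. We may assume $\varepsilon s\ge1$, since the claim is otherwise empty.

Call an observed value of $(B(j),\sigma_j)$ a cell. Let $n_z$ be the number of features in cell $z$, and let $\hat n_z$ be the number of pilot features there divided by $\varepsilon$. Then $\hat n_z$ has mean $n_z$ and variance at most $n_z/\varepsilon$. Since $(u-v)_+\le u^2/(4v)$ for $v>0$,
$$\mathbb E\sum_z\big(|\hat n_z-n_z|-\varepsilon n_z\big)_+\le\frac C{4\varepsilon^2}.$$
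Write $n(f)=\sum_zn_zf(z)$, and define $\hat n(f)$ likewise. By Markov's inequality, except with probability $C/(4\varepsilon^3s)$,
$$|\hat n(f)-n(f)|\le\varepsilon n(f)+\varepsilon s\qquad\text{for all }f\text{ with values in }[0,1].\tag{10}$$
Fix a pilot set for which (10) holds.

Scale the given pairs so that $n(a)=s$ and $n(c)\le q_0s$. Using (10) and $p\ge2s$,
$$\hat n(a)\ge(1-2\varepsilon)s,\qquad\hat n(c)\le(q_0+2\varepsilon)s,\qquad\hat n(1)\ge2(1-2\varepsilon)s.$$
Apply Lemma 2 to the pilot laws, weighting each bin by its total under $\hat n$. It gives a threshold $t$ with $\hat n(a^*)=(1-2\varepsilon)s$ and $\hat n(c^*)\le(q_0+2\varepsilon)s$. A second use of (10) yields
$$(1-4\varepsilon)s\le n(a^*)\le s,\qquad n(c^*)\le(q_0+5\varepsilon)s\le s.$$

Over the $U_j$, the mean of $N^+(t)$ is $n(a^*)-\varepsilon\hat n(a^*)\ge(1-5\varepsilon)s$, and the mean of $N^-(t)$ is at most $n(c^*)$. Both variances are at most $s$. By Chebyshev's inequality, except with probability $2/(\varepsilon^2s)$,
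$$N^+(t)\ge(1-6\varepsilon)s,\qquad1+N^-(t)\le(q_0+7\varepsilon)s\le q(1-6\varepsilon)s.$$
Then $\tau\le t$. The two failure probabilities sum to at most $C/(\varepsilon^3s)$. ∎

*Proof of Corollary 1.* Let $w(m,\cdot)$ and $\ell(m,\cdot)$ correspond to the law of $\sigma$ given $M=m$. They are measurable, because $w_P$ is continuous in $P$ among laws with a given support.

Call $x$ positive if $w>0$, or if $w=0$ and $\chi(x)=1$. Put
$$a=h(|w|)\mathbb 1\{\text{positive}\},\qquad c=h(|w|)\mathbb 1\{\text{not positive}\},$$
where $h$ is $0$ below some $w_0\in[0,1]$, is $1$ above it, and has $h(w_0)\in[0,1]$. By (2), this is a counting pair for each $m$. Positive patterns have probability at least $1/2$, so we can choose $h$ with $\mathbb Ea=r$.

Let $\lambda=(1-w_0)/(1+w_0)$. The equality case of (8) gives $\mathbb Ec=\mathbb E[a\ell]=\lambda r-\mathbb E(\lambda-\ell)_+$. Average Theorem 2(b) over $G$, and repeat the proof of Theorem 2(c) with $s=rp$ and $\delta\to0$. This gives $\mathbb Ec\le q_0r$.

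For each fixed $x$, replace $a(M,x)$ and $c(M,x)$ by their conditional expectations given the bin of $M$. The results are counting pairs, and they converge to $(a,c)$ in $L^1$ by martingale convergence. By Chebyshev's inequality, their empirical means converge in probability to $r$ and $\mathbb Ec$. Now apply Theorem 3 with $s=r'p$ for any $0<r'<r$, noting that $C\le2^KB_p$. ∎

### A.5 Proof of Theorem 4

(a) Let $b=\mathbb E_P\chi$. If $|b|=1$, then $b\chi$ has zero loss and is the minimizer. If $|b|<1$, equation (4) with $w=b\chi$ says exactly that $\rho$ couples the two conditional laws. So Lemma 1 gives the "if" direction. Conversely, if $w_P=b\chi$ on the support, every edge with $\rho(e)>0$ has $b_e=|b|<1$. Both its ends then lie in the support, and (4) shows that $\rho$ is the required coupling.

For $K\le2$, any two patterns with opposite products are adjacent, so every coupling works.

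For a product law, discard the constant coordinates and use induction on the number remaining. The case of one coordinate is immediate. Otherwise, draw the first coordinates of the two patterns from their respective conditional marginals.

- If they differ, the remaining coordinates are conditioned on the same product in both patterns. Take them to be equal.
- If they agree, the remaining coordinates are conditioned on opposite products. Apply the induction hypothesis.

Finally, if $w_{P_j}=b_j\chi$ on every support, then $W_j=(b_j+U_j)\chi(\sigma_j)$ almost surely. The pairs in Lemma 2 then have the form allowed in $Q_{\rm SK}$, and (9) gives $Q_{\rm SK}(s)=Q^*(s)$.

(b) A sign with mean $b\ge0$ can be generated as $+1$ with probability $b$ and as a fair coin otherwise. Hence a favorable law has the form $P=\sum_{T\subseteq[K]}\pi_T\mu_T$, where $\mu_T$ has independent fair signs on $T$ and positive signs elsewhere.

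Let $\pi=\pi_\emptyset$, let $\nu$ be the probability of exactly one negative sign, and let $\mathbf 1$ be the all-positive pattern. Then $P(\mathbf 1)\ge\pi$ and $\nu=\sum_T\pi_T|T|2^{-|T|}$. Since $2^{i-1}/i$ is nondecreasing over integers $i\ge1$,
$$P(\chi=1)-P(\chi=-1)=\pi,\qquad P(\chi=-1)=\tfrac12\sum_{T\ne\emptyset}\pi_T\le\kappa\nu.\tag{11}$$

For $t>0$, let $A=\{w_P\ge t\}$ and $A'=\{w_P\le-t\}$. By (4), $P(A')=\mathbb E[\ell\mathbb 1_A]$. Flipping any one coordinate maps $A$ into $A'$, and flipping a coordinate in $T$ preserves $\mu_T$. So $\mu_T(A)\le\mu_T(A')$ for $T\neq\emptyset$, and
$$\mathbb E[(1-\ell)\mathbb 1_A]=P(A)-P(A')\le\pi\,\mathbb 1\{\mathbf 1\in A\}.\tag{12}$$
Letting $t\downarrow0$ gives $\mathbb E(1-\ell)\le\pi$.

Suppose $\max w_P>0$, and take $t=\max w_P$. On $A$, the function $\ell$ equals its minimum $\ell_0<1$. Then (12) forces $\mathbf 1\in A$ and $(1-\ell_0)P(A)\le\pi$. All neighbors of $\mathbf 1$ lie in $A'$, so $\ell_0P(A)=P(A')\ge\nu$. Therefore
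$$\nu\{1-\ell(x)\}\le\pi\,\ell(x)\qquad\text{for all }x.\tag{13}$$
This also holds if $w_P\le0$, since then $\ell\equiv1$.

Take $a^*$ from Lemma 2, and put $h_j=\mathbb E[a_j^*(1-\ell_j)]/\pi_j\in[0,1]$, with $0/0=0$. By (7), (9) and (13),
$$\sum_jh_j\pi_j=(1-Q)s,\qquad\sum_jh_j\nu_j\le Qs.$$
With these weights, the joint mirror pairs select at least $(1-Q)s$ features in expectation and count at most $Qs$. By (11), the product pairs with $z_j=1$ count some $y\le\kappa Qs$ and select $(1-Q)s+y$. Both bounds follow.

(c) The law in (5) is favorable, and its $Q_{\rm SK}$ does not depend on $s\le p/2$. As $\theta\to0$, (5) gives $Q^*\to0$ and $Q_{\rm SK}/Q^*\to2^{K-1}/K$. ∎
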